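# Which quantization of a self-concordant barrier? Scalar curvature and spectral gaps at γ ≈ n log n

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-concordant barrier $f$ makes its domain a Riemannian manifold. The classical energy $\frac12|p|^2+\gamma^2f$ on this manifold has a three-parameter family of affine-invariant quantizations. Gribling, Apers, Nieuwboer and Walter chose the Laplace–Beltrami operator $L$ and proved a spectral gap of $\gamma/2$ for $\gamma\gtrsim(n\log n)^5$. We ask whether the choice matters, and find that exactly one member of the family has a nearly linear threshold. It is Perelman's operator with a potential, $-\frac12L+\frac18\mathrm{Scal}+\gamma^2f$. Its gap is at least $(1-\varepsilon)\gamma$ for every $f$ once $\gamma\ge C_\varepsilon n\log n$, which is optimal up to the logarithm. For every other member, including the Laplace–Beltrami and Weyl quantizations, tunneling can destroy the gap until $\gamma$ reaches order $n^{3/2}$. As an application, we reduce the number of steps along the quantum central path by a factor $(n\log n)^2$.

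## 1 Introduction

A self-concordant function $f$ on a bounded open convex set $M\subset\mathbb R^n$ defines a complete Riemannian metric $g=D^2f$. Gribling, Apers, Nieuwboer and Walter [GANW25] associated with it the Schrödinger operator
$$\mathcal H^R=-\tfrac12L+\gamma^2f,$$
where $L$ is the Laplace–Beltrami operator of $g$. They showed that its two lowest eigenvalues differ by at least $\gamma/2$ when $\gamma\ge C(n\log n)^5$, however ill-conditioned $f$ is. They then built a quantum interior point method on this gap. Its number of steps is proportional to $\sqrt\gamma$, so the threshold for $\gamma$ matters.

Passing from the classical kinetic energy $\frac12g^{ij}p_ip_j$ to $-\frac12L$ involves a choice, since different orderings of positions and momenta differ by a potential. Write $T=D^3f$ and $\Lambda=\log\det D^2f$. Three contractions of higher derivatives of $f$ scale like $L$ under $f\mapsto tf$, namely $|T|^2$, $|\operatorname{tr}T|^2$ and $g^{ij}g^{kl}f_{ijkl}$. The scalar curvature $\mathrm{Scal}$, together with $|T|^2$ and $L\Lambda$, is another basis of their span. This gives the family
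$$\mathcal H_{\xi,a,b}=-\tfrac12L+\tfrac\xi2\,\mathrm{Scal}+a|T|^2+b\,L\Lambda+\gamma^2f. \tag{1.1}$$
Up to unitary equivalence, it contains the usual choices:

| Quantization | $(\xi,a,b)$ |
|---|---|
| Laplace–Beltrami | $(0,0,0)$ |
| Curvature couplings [DeW57] | $(\xi,0,0)$ |
| Divergence form for the measure $(\det g)^{\sigma+1/2}dx$ | $(-\sigma^2,\sigma^2/8,\sigma/4)$ |
| Weyl ordering in affine coordinates | $(1/4,-1/32,0)$ |

All members are affine invariant and have the same harmonic approximation. For fixed $f$ their low-lying spectra therefore agree to leading order as $\gamma\to\infty$. In high dimension, however, the extra potentials can have size $n^2$. We ask: *does the threshold for a gap depend on the quantization, and which quantization is best?*

The answer is $(\xi,a,b)=(1/4,0,0)$, that is,
$$\mathcal H^P=-\tfrac12L+\tfrac18\mathrm{Scal}+\gamma^2f .$$
The first two terms are one eighth of the operator $-4L+\mathrm{Scal}$ that Perelman used to study Ricci flow [Per02].

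Sections 1.1 and 1.2 describe the results and their proofs. Open questions and related work follow in Sections 1.3 and 1.4.

### 1.1 Technical overview: The spectral gap

**Theorem 1.1 (Gap of $\mathcal H^P$, informal).** *If $f$ is self-concordant and $\gamma\gg n\log n$, then $\operatorname{gap}(\mathcal H^P)\ge(1-o(1))\gamma$. The potential $f$ may be replaced by any $V$ with $D^2f\preceq D^2V\preceq\beta D^2f$, provided that also $\gamma\gg\beta^{5/2}n$.*

The second statement decouples the potential from the metric, which [GANW25, Sec. 1.3] asked for.

**An equation for the ground state.** We do not compare the ground state with a Gaussian. We write it as $e^{-F/2}$ and bound the Bakry–Émery tensor $B=\mathrm{Ric}+\nabla^2F$ from below. Differentiating the eigenvalue equation twice gives a Riccati equation for $B$. Its forcing involves second derivatives of the curvature, which self-concordance does not control. With the coefficient $\frac18$, these terms combine into a double divergence of the Riemann tensor, taken with respect to the ground state measure itself.

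**Fisher information.** We move this double divergence onto the density of the ground state diffusion, lifted to the unit tangent bundle. The resulting second derivatives are controlled by the dissipation of Fisher information. Each dyadic time scale costs $O(n)$, and after a smoothing step there are only $O(\log\gamma)$ scales.

### 1.2 Technical overview: Tunneling and path following

**Theorem 1.2 (Tunneling, informal).** *For every other member of (1.1), and $\gamma\le n^{3/2-\varepsilon}$, some barrier on a ball has a gap that is superpolynomially small relative to $\gamma$. For $\mathcal H^P$ this happens when $\gamma\ll n$.*

Thus, for $\gamma=n^p$ with $1<p<3/2$, exactly one member of (1.1) is gapped uniformly over all barriers. In our examples the curvature adds a narrow bump to the effective radial potential, turning a convex well into a double well.

For a barrier with parameter $\vartheta$, Theorem 1.1 yields a quantum central path with $O(\sqrt{\vartheta\,n\log n}\,\log(\vartheta/\varepsilon))$ steps. The corresponding bound in [GANW25] is $O(\sqrt\vartheta\,(n\log n)^{5/2}\log(\vartheta/\varepsilon))$. The extra potential does not change along the path and needs only third derivatives of $f$. We retain the computational assumptions of [GANW25], now for $\mathcal H^P$.

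### 1.3 Open questions

**The logarithm.** Our bounds for $\mathcal H^P$ leave a factor $\log n$. It arises because we estimate $B$ pointwise, whereas a gap needs only a bound on a quadratic form.

**Special barriers.** Our examples live on a ball. The logarithmic barriers of linear and semidefinite programming may have lower thresholds.

### 1.4 Related work

**Quantum optimization on manifolds.** The bound of [GANW25], which makes Simon's analysis [Sim83] quantitative, is the best published one that we know for these operators. Herman et al. [HWO+26] give simulation algorithms for Riemannian Schrödinger equations. Abe and Nagai [AN26] discuss ordering corrections in Riemannian Hamiltonian descent and argue that they are suppressed at late times. The relative smoothness condition on $V$ is the one used for mirror-Langevin sampling [AC21].

**Log-concavity of ground states.** In flat space, convex potentials have log-concave ground states [BL76]. We take the maximum principle and continuity method from [SWYY85]; see [Sjö93] for high-dimensional wells and [AC11] for the sharp fundamental gap. On manifolds, negative curvature can destroy the fundamental gap [KN22], and log-concavity estimates such as [KNTW22] involve derivatives of the curvature. Our gap bound involves none.

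**Weighted geometry.** The weighted Bianchi identity (3.5) is Perelman's [Per02, Sec. 1.3]. Combining horizontal and vertical Bochner formulas is an idea of Baudoin and Garofalo [BG17], and our $n/t$ bound on Fisher information is of Li–Yau type [LY86]. The smoothing step uses the weak continuity of null Lagrangians [Bal77].

## 2 Preliminaries

Throughout, $n\ge2$ and the functions $f,V$ are smooth. The letters $C,c$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. We write $D^k$ for affine derivatives and $\nabla$ for the Levi-Civita connection. For tensors, $\|\cdot\|$ is the norm as a multilinear form and $|\cdot|$ is the Hilbert–Schmidt norm. Lower indices refer to an orthonormal frame unless stated otherwise, and repeated indices are summed.

### 2.1 Self-concordance

A function $f$ on $M$ is *self-concordant* if $g=D^2f\succ0$, $f\to\infty$ at $\partial M$, and $|T[v,v,v]|\le2\|v\|_x^3$, where $\|v\|_x^2=g_x(v,v)$. It is a *barrier* if $\vartheta=\sup|df|^2$ is finite, in which case $\vartheta\geq1$. We use the following facts [NN94, Ren01, NT02]. We have $\|T\|\le2$, and $g$ is complete. If $t=\|y-x\|_x<1$, then $y\in M$ and
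$$(1-t)^2g_x\preceq g_y\preceq(1-t)^{-2}g_x. \tag{2.1}$$

### 2.2 Curvature of Hessian metrics

Our conventions are $(\nabla_i\nabla_j-\nabla_j\nabla_i)v_k=R_{ijkl}v_l$ and $\mathrm{Ric}_{ik}=R_{ijkj}$. For a Hessian metric one has $\nabla^2u=D^2u-\frac12T[\cdot,\cdot,\nabla u]$ and (see [Tot04])
$$R_{ijkl}=\tfrac14(T_{ilm}T_{jkm}-T_{ikm}T_{jlm}),\qquad \mathrm{Scal}=\tfrac14\big(|T|^2-|\operatorname{tr}T|^2\big). \tag{2.2}$$
Also $d\Lambda=\operatorname{tr}T$. Hence $\|T\|\le C$ implies
$$\|R\|\le C,\qquad \|\mathrm{Ric}\|\le Cn,\qquad|\mathrm{Scal}|\le Cn^2,\qquad|d\Lambda|\le Cn .$$
Multiplying $f$ by $t>0$ divides its self-concordance constant by $\sqrt t$, and
$$\mathcal H_{\xi,a,b}(tf,\gamma)=t^{-1}\,\mathcal H_{\xi,a,b}(f,t\gamma). \tag{2.3}$$

### 2.3 Schrödinger operators

Every operator below is $-\frac12L$ plus a smooth potential with compact sublevel sets, on a complete manifold. It is essentially self-adjoint and has discrete spectrum $\lambda_0<\lambda_1\le\cdots$ [GANW25, Sec. 4.2 and Thm. A.2]. Let $\psi>0$ be the normalized ground state and $\mu=\psi^2\,\mathrm{vol}_g$. The ground state transform gives
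$$\langle\zeta\psi,(\mathcal H-\lambda_0)\zeta\psi\rangle=\tfrac12\mathbb E_\mu|d\zeta|^2,\qquad \operatorname{gap}(\mathcal H)=\inf_\zeta\frac{\mathbb E_\mu|d\zeta|^2}{2\operatorname{Var}_\mu\zeta}. \tag{2.4}$$
Write $\psi\propto e^{-F/2}$ with $\min F=0$, and put $B=\mathrm{Ric}+\nabla^2F$. By the Bakry–Émery criterion [BGL14], $B\succeq\lambda g$ implies $\operatorname{gap}(\mathcal H)\ge\lambda/2$.

## 3 Convexity of the ground state: model operators

We first treat operators that are harmonic outside a small ball. Fix a constant $C_0$, on which the constants of this section may depend. Given $\beta\ge1$, $r>0$ and $\gamma\ge3$, set
$$\mathcal B=\{|x|\le5r\},\qquad \mathcal E=\beta r\gamma+n\log\gamma .$$

**Definition 3.1.** A *model* is a pair of functions $(f,V)$ on $\mathbb R^n$ with the following properties, in Euclidean norms.

1. $f=\frac12|x|^2+u$, where $u$ is supported in $\mathcal B$, $\|D^3u\|\le C_0$, and $\|D^4u\|,\|D^5u\|\le\gamma^{C_0}$.
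2. $V$ is minimized at $0$ and satisfies $(1-C_0r)I\preceq D^2V\preceq C_0\beta I$. Outside $\mathcal B$ it equals $\frac12\varpi^2|x|^2$ plus a constant, for some $\varpi>0$.

Its operator is $-\frac12L+\frac18\mathrm{Scal}+\gamma^2V$, for the metric $g=D^2f$.

**Theorem 3.2.** *There are $c,C>0$ such that, if $\gamma r^2\ge n$ and $\mathcal E\le c\gamma$, then every model satisfies $B\succeq(2\gamma-C\mathcal E)g$.*

We assume these two inequalities for the rest of the section. They imply that $\beta r$ and $n/\gamma$ are small, and that
$$n\sqrt\beta\le\beta^{3/2}\gamma r^2\le\mathcal E,\qquad n^2\le\gamma\mathcal E. \tag{3.1}$$
Since $\|D^2u\|\le Cr$ and $|DV|\le C\beta r$ on $\mathcal B$, Section 2.2 gives
$$\|R\|\le\kappa,\qquad(1-C\beta r)g\preceq\nabla^2V\preceq\beta'g, \tag{3.2}$$
for a constant $\kappa$ and some $\beta'$ with $1\le\beta'\le C\beta$.

### 3.1 Proof strategy

For $\tau\in[0,1]$ let $f_\tau=\frac12|x|^2+\tau u$ and $V_\tau=\tau V+\frac{1-\tau}2\varpi^2|x|^2$. These are models. At $\tau=0$ the operator is a harmonic oscillator and $B=2\gamma\varpi g$. We will show that the hypothesis
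$$\gamma g\preceq B\preceq3\gamma\sqrt{\beta'}\,g \tag{$*$}$$
implies the stronger bound
$$(2\gamma-C\mathcal E)g\preceq B\preceq(2\gamma\sqrt{\beta'}+C\mathcal E)g. \tag{3.3}$$
The theorem then follows by continuity in $\tau$. The next lemma, proved in Appendix A, supplies that continuity.

**Lemma 3.3.** *The tensor $B_\tau$ depends continuously on $\tau$ in the supremum norm. For each $\tau$, the function $F_\tau-\gamma\varpi|x|^2$ has bounded derivatives of every positive order.*

### 3.2 A Riccati equation

Let $\nabla^F_k=\nabla_k-F_k$, which is minus the adjoint of $\nabla_k$ in $L^2(\mu)$, and let $L_F=\nabla^F_k\nabla_k$. Define
$$(\mathring RB)_{ij}=R_{ikjl}B_{kl},\qquad \mathcal K_{ij}=\nabla^F_k\nabla^F_lR_{ikjl}.$$
The tensor $\mathcal K$ is supported in $\mathcal B$.

**Lemma 3.4.** $L_FB=B^2-4\gamma^2\nabla^2V-\mathring RB+\mathcal K$. *In particular, $\mathcal K$ is symmetric.*

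*Proof.* The eigenvalue equation reads
$$2LF-|\nabla F|^2+\mathrm{Scal}=8\lambda_0-8\gamma^2V. \tag{3.4}$$
We have $\nabla_i\mathrm{Ric}_{ij}=\frac12\nabla_j\mathrm{Scal}$ and $\nabla_iF_{ij}=\nabla_jLF+\mathrm{Ric}_{jl}F_l$. Therefore
$$\nabla^F_iB_{ij}=\tfrac12\nabla_j\big(\mathrm{Scal}+2LF-|\nabla F|^2\big)=-4\gamma^2V_j. \tag{3.5}$$
This is the step that requires the coefficient $\frac18$.

The second Bianchi identity gives $\nabla_k\mathrm{Ric}_{ij}-\nabla_i\mathrm{Ric}_{kj}=\nabla_lR_{ikjl}$. Also $\nabla_kF_{ij}-\nabla_iF_{kj}=-R_{ikjl}F_l$. Adding these,
$$\nabla_kB_{ij}=\nabla_iB_{kj}+\nabla^F_lR_{ikjl}.$$
Apply $\nabla^F_k$. Commuting derivatives in the first term on the right gives
$$\nabla^F_k\nabla_iB_{kj}=\nabla_i\nabla^F_kB_{kj}+(F_{ik}+\mathrm{Ric}_{ik})B_{kj}-R_{ikjl}B_{kl},$$
and (3.5) finishes the proof. ∎

### 3.3 The diffusion on the unit tangent bundle

From now on assume $(*)$. Let $S$ be the unit tangent bundle, with points $(x,e)$. Let $\nu$ be the probability measure on $S$ that is $\mu$ on the base and uniform on the fibres.

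Extend functions on $S$ to be $0$-homogeneous in $e$. We write $\nabla_k$ for the derivative in $x$ with $e$ parallel transported, and $\partial_q$ for the derivative in $e$. These act on tensors depending on $(x,e)$ by the following rules [Sha94, Ch. 3]:

- $\nabla e=0$, and $\nabla$ commutes with $\partial$.
- The commutator $\nabla_k\nabla_l-\nabla_l\nabla_k$ has the additional term $R_{klmq}e_m\partial_q$.
- Divergences integrate to zero: $\int\nabla^F_kv_k\,d\nu=0$.

Thus $L_F$ is symmetric in $L^2(\nu)$, and $L_F[N(e,e)]=(L_FN)(e,e)$ for any 2-tensor $N$ on the base. The semigroup $P_t=e^{tL_F}$ moves $x$ by the ground state diffusion and transports $e$ in parallel.

Identify $S$ with $\mathbb R^n\times S^{n-1}$ using the frame $g^{-1/2}$. By Lemma 3.3, the coefficients of $L_F$ have bounded derivatives of every positive order. Hence $P_t$ preserves $C_b^\infty(S)$, with bounds locally uniform in $t$ [Kun90].

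Call a probability density $p_0\in C_b^\infty(S)$ with respect to $\nu$ *admissible* if
$$\inf p_0>0,\qquad|\partial\log p_0|\le4n,\qquad\int p_0F\,d\nu\le1+\max_{\mathcal B}F .$$
Put $p=p_t=P_tp_0$ and $h=\log p$. Then $h\in C_b^\infty(S)$ and $\frac{d}{dt}h=L_Fh+|\nabla h|^2$. Since $\mu$ has Gaussian tails, the integrations by parts below are justified. All integrals are against $\nu$.

**Lemma 3.5.** *On $\mathcal B$ we have $|\nabla F|^2\le C\beta\gamma^2r^2$ and $\|\mathcal K\|\le\gamma^C$. For admissible $p_0$,*
$$G:=\sup_t\int p_t|\nabla F|^2\le C\gamma\mathcal E .$$

*Proof.* By $(*)$, we have $\frac\gamma2g\preceq\nabla^2F\preceq4\gamma\sqrt{\beta'}g$. Taylor's formula along geodesics then gives
$$\gamma F\le|\nabla F|^2\le8\gamma\sqrt{\beta'}F .$$
Since $\lambda_0\ge\gamma^2V(0)-Cn^2$, equation (3.4) shows that on $\mathcal B$
$$|\nabla F|^2\le C(n\gamma\sqrt\beta+n^2+\beta\gamma^2r^2)\le C\beta\gamma^2r^2 .$$
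The tensor $\mathcal K$ involves only $\nabla F$, $\nabla^2F$, $g^{-1}$ and the derivatives of $f$ of orders two to five. All of these are bounded on $\mathcal B$ by powers of $\gamma$, and so is $n$. This bounds $\mathcal K$.

Finally, $L_FF=LF-|\nabla F|^2\le4n\gamma\sqrt{\beta'}-\gamma F$, and $F\le C\beta\gamma r^2$ on $\mathcal B$. Hence $\int p_tF\le C\beta\gamma r^2$ for all $t$. It follows that $G\le C\beta^{3/2}\gamma^2r^2\le C\gamma\mathcal E$. ∎

Let $H$ and $\Omega$ be the symmetric and antisymmetric parts of $\nabla_kh_l$, where $h_l=\nabla_lh$. Define
$$\mathcal I=\int p|\nabla h|^2,\qquad\mathcal J=\int p|\partial h|^2,\qquad\Sigma=\int p|H|^2 .$$

**Lemma 3.6 (Dissipation).** *For admissible $p_0$ and all $t>0$,*
$$\mathcal I(t)\le C\Big(\frac nt+\gamma\mathcal E\Big),\qquad\int_t^{2t}\Sigma(s)\,ds\le C\Big(\frac nt+\gamma\mathcal E+n^3t\Big).$$

*Proof.* Since $\partial$ commutes with $L_F$, integration by parts gives
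$$\mathcal J'=-2\int p|\partial\nabla h|^2. \tag{3.6}$$
In particular, $\mathcal J\le16n^2$ at all times. For $\mathcal I$ we have
$$\mathcal I'=\int p\big(2h_j\nabla_jL_Fh+h_j\nabla_j|\nabla h|^2\big),$$
and the commutation rules give
$$\nabla_jL_Fh=\nabla^F_k(\nabla_jh_k)-B_{jk}h_k+R_{jkmq}e_m\partial_qh_k .$$
Integrate the first term by parts. The terms cubic in $h$ cancel, leaving
$$\mathcal I'=-2\int p\Big(|H|^2-|\Omega|^2+B(\nabla h,\nabla h)-R_{jkmq}h_je_m\partial_qh_k\Big). \tag{3.7}$$
No derivative of $R$ appears here.

The matrix $\Omega_{kl}=\frac12R_{klmq}e_m\partial_qh$ has operator norm at most $\frac\kappa2|\partial h|$, so $|\Omega|^2\le\frac14\kappa^2n|\partial h|^2$. Similarly,
$$|R_{jkmq}h_je_m\partial_qh_k|\le\kappa\sqrt n\,|\nabla h|\,|\partial\nabla h|\le\gamma|\nabla h|^2+\frac{\kappa^2n}{4\gamma}|\partial\nabla h|^2 .$$
The first term on the right is absorbed by $B\succeq\gamma g$. The second is absorbed by (3.6), because $\gamma\ge\kappa^2n/4$. Thus $\Phi=\mathcal I+\mathcal J$ satisfies
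$$\Phi'\le-2\Sigma+Cn^3. \tag{3.8}$$

Next, $\operatorname{tr}H=L_Fh+\langle\nabla F,\nabla h\rangle$. So $-\int p\operatorname{tr}H\ge\frac12(\mathcal I-G)$, and Cauchy–Schwarz gives
$$n\Sigma\ge\tfrac14(\mathcal I-G)_+^2 .$$
Recall that $G,\mathcal J\le C\gamma\mathcal E$ and $n^3\le(\gamma\mathcal E)^2/n$. Hence, for a large constant $C_1$, we have $\Phi'\le-\Phi^2/(16n)$ whenever $\Phi\ge C_1\gamma\mathcal E$. It follows that $\Phi(t)\le\max\{16n/t,\,C_1\gamma\mathcal E\}$. Integrating (3.8) over $[t,2t]$ gives the second bound. ∎

**Lemma 3.7.** *For admissible $p_0$, we have $\int_0^\infty e^{-\gamma t}\big|\int p_t\,\mathcal K(e,e)\big|\,dt\le C\mathcal E$.*

*Proof.* The matrix $R_{ikjl}e_ie_j$ is symmetric in $k,l$ and has operator norm at most $\kappa$. Integrating by parts twice,
$$\Big|\int p\,\mathcal K(e,e)\Big|=\Big|\int p\,R_{ikjl}e_ie_j(H_{kl}+h_kh_l)\Big|\le\kappa\big(\sqrt{n\Sigma}+\mathcal I\big).$$
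By Lemma 3.6 and Cauchy–Schwarz, the integral of the right side over $[t,2t]$ is at most
$$C\sqrt{n^2+n\gamma\mathcal Et+n^4t^2}+C(n+\gamma\mathcal Et)\le C(n+\gamma\mathcal Et).$$
By Lemma 3.5, times below $t_0=\gamma^{-C}$ contribute at most $1$. The remaining dyadic intervals, starting at $t_j=2^jt_0$, contribute at most
$$C\sum_{j\ge0}e^{-\gamma t_j}(n+\gamma\mathcal Et_j)\le C(n\log\gamma+\mathcal E)\le C\mathcal E. \qquad∎$$

### 3.4 Proof of Theorem 3.2

We use a maximum principle of Omori–Yau type. Let $N$ be a bounded smooth symmetric 2-tensor, and let $(x_j,e_j)$ maximize $N(e,e)-F(x)/j$ on $S$. Then $e_j$ is an eigenvector of $N_{x_j}$. Since $L_FF$ is bounded above,
$$N(e_j,e_j)\to\sup_SN(e,e),\qquad\limsup_j\,(L_FN)(e_j,e_j)\le0. \tag{3.9}$$

**Step 1: the curvature term.** Define
$$A(e,e)=\int_0^\infty e^{-\gamma t}P_t[\mathcal K(e,e)]\,dt .$$
Parallel transport is linear, so this defines a bounded continuous symmetric 2-tensor $A$. It solves $(\gamma-L_F)A=\mathcal K$, and is smooth by elliptic regularity. We claim that
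$$\|A\|\le C\mathcal E\quad\text{everywhere}. \tag{3.10}$$

Fix $x_0\in\mathcal B$. Let $v$ be an eigenvector of $A_{x_0}$ for an eigenvalue of largest modulus, and define the unit vector field $E(x)=v/\|v\|_x$. Put $y=\langle e,E(x)\rangle$, and give each fibre the probability density $\pi\propto e^{4ny}$. Then $|\partial\log\pi|\le4n$. Integration by parts on the sphere gives
$$4n\,\mathbb E_\pi(1-y^2)=(n-1)\,\mathbb E_\pi y,$$
so $\mathbb E_\pi y^2\ge3/4$. Therefore, at $x_0$,
$$|\mathbb E_\pi A(e,e)|\ge\|A_{x_0}\|\,\mathbb E_\pi(2y^2-1)\ge\tfrac12\|A_{x_0}\| .$$
Take $p_0=\alpha(x)\pi(x,e)$, where the $\mu$-density $\alpha$ is a small positive constant plus a bump concentrating at $x_0$. This is eventually admissible. By symmetry of $P_t$ and Lemma 3.7, we have $|\int p_0A(e,e)|\le C\mathcal E$. In the limit we obtain (3.10) on $\mathcal B$.

Outside $\mathcal B$ we have $L_FA=\gamma A$. If $\sup_S\pm A(e,e)$ exceeded $\max_{\mathcal B}\|A\|$, then the points in (3.9) would eventually lie outside $\mathcal B$, and the supremum would be nonpositive. This contradiction proves (3.10).

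**Step 2: the Riccati equation.** Let $N=B+A$. In Lemma 3.4 the term $\mathcal K$ now cancels:
$$L_FN=B^2-4\gamma^2\nabla^2V-\mathring RB+\gamma A .$$
We have $\|\mathring RB\|\le\kappa n\|B\|\le C\gamma\mathcal E$ by (3.1), and $\|\gamma A\|\le C\gamma\mathcal E$.

Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $N(e,e)$ on $S$. Both are positive by $(*)$ and (3.10). If $e$ is a unit eigenvector of $N$ with eigenvalue $\lambda$, then $|Be|$ is within $C\mathcal E$ of $\lambda$. Applying (3.9) to $-N$ and to $N$, and using (3.2), we get
$$(\lambda_-+C\mathcal E)^2\ge4\gamma^2-C\gamma\mathcal E,\qquad(\lambda_+-C\mathcal E)^2\le4\gamma^2\beta'+C\gamma\mathcal E .$$
Together with (3.10), this proves (3.3).

For small $c$, the bounds (3.3) lie strictly inside $(*)$. By Lemma 3.3, the set of $\tau$ satisfying $(*)$ is open and closed. It contains $0$, so it contains $1$. ∎

## 4 The spectral gap for self-concordant functions

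**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds. Let $f$ be self-concordant on $M$, let $D^2f\preceq D^2V\preceq\beta D^2f$, and let $\mathcal H=-\frac12L+\frac18\mathrm{Scal}+\gamma^2V$. If*
$$\gamma\ge C_\varepsilon\,n\,(\log n+\beta^{5/2}),$$
*then $\operatorname{gap}(\mathcal H)\ge(1-\varepsilon)\gamma$.*

The case $V=f$ gives $\mathcal H^P$. We prove the theorem by replacing $(f,V)$ with a model in two steps.

Since $V-f$ is convex and $M$ is bounded, $V$ tends to infinity at $\partial M$. Choose affine coordinates in which the minimizer of $V$ is $0$ and $g_0=I$. Subtract a constant from $V$ and an affine function from $f$, so that both vanish to first order at $0$. By (2.1) and convexity,
$$V(x)\ge\varrho^2/4\quad\text{whenever }|x|\ge\varrho\text{ and }\varrho\le\tfrac12. \tag{4.1}$$
Let $r^2=K\sqrt\beta\,n/\gamma$ for a large constant $K$, so that $\gamma r^2\geq n$. Then
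$$\frac{\mathcal E}\gamma=\Big(\frac{K\beta^{5/2}n}\gamma\Big)^{1/2}+\frac{n\log\gamma}\gamma,\qquad r^{-2}\le\frac\gamma K. \tag{4.2}$$
We choose $K$ first and $C_\varepsilon$ afterwards, so that both $1/K$ and $\mathcal E/\gamma$ are as small as needed. The constants $C$ below do not depend on $K$.

### 4.1 Localization

Let $\chi$ be a fixed cutoff, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Let $\theta$ be a fixed smooth convex function that vanishes on $(-\infty,4]$ and has slope $1$ on $[9,\infty)$. Define
$$\hat f=\tfrac12|x|^2+\chi(|x|/r)\big(f-\tfrac12|x|^2\big),\qquad \hat V=\chi(|x|/r)V+C_2\beta r^2\,\theta(|x|^2/r^2).$$
These agree with $f$ and $V$ on $|x|\le2r$.

For $k\le3$, the $k$-th derivative of $\chi(|x|/r)$ has norm at most $Cr^{-k}$, independently of $n$. On $|x|\le4r$ we also have $\|D^k(f-\frac12|x|^2)\|\le Cr^{3-k}$. Hence $\|D^3\hat f\|\le C$.

Likewise, $\|D^2(\chi V)\|\le C\beta$. The Hessian of $r^2\theta(|x|^2/r^2)$ lies between $0$ and $CI$, and equals $2I$ for $|x|\ge3r$. So $\hat V$ satisfies part 2 of Definition 3.1 if the constant $C_2$ is large. In particular, $\hat V\ge|x|^2/4$.

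Let $\hat{\mathcal H}$ be the operator of $(\hat f,\hat V)$.

**Lemma 4.2.** *For $k=0,1$, both $\lambda_k(\mathcal H)$ and $\lambda_k(\hat{\mathcal H})$ are at most $Cn\gamma\sqrt\beta$, and they differ by at most $Cr^{-2}$.*

*Proof.* The two operators have the same Dirichlet eigenvalues $\lambda_k^D$ on $\{|x|<2r\}$, and $\lambda_k\le\lambda_k^D$ for both.

Let $\varrho^2=n/(\gamma\sqrt\beta)\le r^2$. Take the span of the first two Euclidean Dirichlet modes $\varphi$ of a cube inscribed in $\{|x|\le\varrho\}$, and use the test functions $(\det g)^{-1/4}\varphi$. Since $|d\Lambda|\le Cn$, this gives
$$\lambda_1^D\le C(n^2/\varrho^2+n^2+\beta\gamma^2\varrho^2)\le Cn\gamma\sqrt\beta .$$
On $|x|\ge r$, both total potentials are at least $\gamma^2r^2/4-Cn^2$. For large $K$ this exceeds $\lambda_1^D$.

Now take $J^2+\bar J^2=1$, with $J=1$ on $|x|\le r$, $J$ supported in $|x|<2r$, and $|dJ|,|d\bar J|\le C/r$. The IMS formula for the quadratic form $q$ of either operator is
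$$q(\varphi)=q(J\varphi)+q(\bar J\varphi)-\tfrac12\int(|dJ|^2+|d\bar J|^2)\varphi^2 .$$
If $J\varphi$ is orthogonal to the first $k$ Dirichlet eigenfunctions, the right side is at least $(\lambda_k^D-Cr^{-2})\|\varphi\|^2$. The min-max principle finishes the proof. ∎

### 4.2 Smoothing

Let $\delta=\gamma^{-9}$. Obtain $\tilde f$ by convolving $\hat f-\frac12|x|^2$ with a product mollifier of width $\delta/\sqrt n$ in each coordinate, and adding back $\frac12|x|^2$. Then
$$\|D^2\tilde f-D^2\hat f\|\le C\delta,\qquad\|D^{3+j}\tilde f\|\le C(n/\delta)^j\quad(j=0,1,2).$$
So $(\tilde f,\hat V)$ is a model, with a universal $C_0$. Let $\tilde{\mathcal H}$ be its operator.

The two scalar curvatures need not be close pointwise. They are, however, close as quadratic forms.

**Lemma 4.3.** *For $k=0,1$, we have $|\lambda_k(\tilde{\mathcal H})-\lambda_k(\hat{\mathcal H})|\le C$.*

*Proof.* For $\varphi\in C_c^\infty(\mathbb R^n)$, the two norms, the two kinetic energies and the two integrals of $\hat V\varphi^2$ agree up to factors $1+O(n\delta)$.

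In affine coordinates, (2.2) reads
$$4\,\mathrm{Scal}=g^{il}g^{jm}g^{kq}(f_{ijk}f_{lmq}-f_{ilk}f_{jmq}).$$
Replacing $\tilde g$ by $\hat g$ in these coefficients and in the volume form changes $\int\mathrm{Scal}\,\varphi^2$ by at most $Cn^7\delta\int\varphi^2$. Put $v=\hat f-\tilde f$ and $w=\hat f+\tilde f$. The remaining difference is the contraction of
$$v_{ijk}w_{lmq}-v_{ilk}w_{jmq}=\partial_j(v_{ik}w_{lmq})-\partial_l(v_{ik}w_{jmq}),$$
where $\partial_j$ is now a coordinate derivative. Integrate by parts, using $|v_{ik}|\le C\delta$ and the bounds on third derivatives. This shows that the two integrals $\int\mathrm{Scal}\,\varphi^2$ differ by at most $Cn^7\delta\int(\varphi^2+|d\varphi|^2)$.

We have $\int|d\varphi|^2\le2q(\varphi)+Cn^2\|\varphi\|^2$, and the eigenvalues in question are $O(\gamma^2)$. By min-max they differ by at most $Cn^7\delta\gamma^2\le C$. ∎

*Proof of Theorem 4.1.* Theorem 3.2 and the Bakry–Émery criterion give $\operatorname{gap}(\tilde{\mathcal H})\ge\gamma-C\mathcal E$. By Lemmas 4.2 and 4.3,
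$$\operatorname{gap}(\mathcal H)\ge\gamma-C(\mathcal E+r^{-2}+1).$$
Now use (4.2). ∎

**Remark 4.4.** The conformal coupling $\xi=\frac{n-2}{4(n-1)}$ changes the potential by $O(n)$, so Theorem 4.1 holds for it as well.

## 5 Tunneling

In this section $(\xi,a,b)$ is fixed, and constants may depend on it.

**Theorem 5.1.** *There is $c>0$ such that the following holds for all $n\ge1/c$.*

1. *If $(\xi,a,b)\ne(1/4,0,0)$ and $0<\gamma\le cn^{3/2}$, then some self-concordant barrier on a ball in $\mathbb R^n$ has*
$$\operatorname{gap}(\mathcal H_{\xi,a,b})\le\gamma\exp\Big(-c\min\Big\{\frac{n^3}{\gamma^2},\frac n{\log^2n}\Big\}\Big).$$
2. *If $0<\gamma\le cn$, then some self-concordant barrier on a ball has $\operatorname{gap}(\mathcal H^P)\le\gamma e^{-cn}$.*

In our examples the extra potentials in (1.1) are bounded, so Section 2.3 applies.

### 5.1 Radial barriers

Let $f(x)=\mathsf f(y)$ with $y=|x|$ and $\mathsf f(0)=0$. The metric is $ds^2+\phi^2g_{S^{n-1}}$, where $ds=\sqrt{\mathsf f''}\,dy$ and $\phi^2=y\mathsf f'$. Define $\omega$ and $\tau$ by
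$$e^{2\omega}=y\mathsf f''/\mathsf f',\qquad\tau=\sinh(\omega)/\phi .$$
With dots denoting derivatives in $s$,
$$\dot\phi=\cosh\omega,\qquad\dot{\mathsf f}=\phi e^{-\omega},\qquad\dot y=ye^{-\omega}/\phi. \tag{5.1}$$
Let index $0$ be radial and index $i$ tangential. Up to symmetry, the nonzero components of $T$ are $T_{000}=2\dot\omega+2\tau$ and $T_{0ii}=2\tau$. Hence $\|T\|\le C(|\dot\omega|+|\tau|)$, and
$$\mathrm{Scal}=-(n-1)(n-2)\tau^2-2(n-1)\dot\omega\tau,\qquad|T|^2=4(\dot\omega+\tau)^2+12(n-1)\tau^2,$$
$$\dot\Lambda=2\dot\omega+2n\tau,\qquad L\Lambda=\ddot\Lambda+(n-1)\dot\Lambda\cosh(\omega)/\phi .$$

Conversely, take any $\omega\in C_c^\infty(0,\infty)$ and solve (5.1) with $\phi=y=s$ near $0$. This gives a smooth radial convex function with the prescribed $\omega$. Beyond the support of $\omega$ the ratio $\phi/y$ is constant, so after a dilation of $x$ the function equals $\frac12|x|^2$ plus a constant there.

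Assume that $\phi<1$ on the support of $\omega$. Add $\int_0^y\chi_0(t)(2-t)^{-1}dt$ to $\mathsf f$, where $\chi_0$ is a fixed smooth nondecreasing function, equal to $0$ on $[0,1]$ and to $1$ on $[3/2,2]$. We call the result, defined on $|x|<2$, the *function with profile $\omega$*.

On $1\le y<2$ this function is independent of the profile and of $n$, up to an additive constant. Near $y=2$, each of $\mathsf f$, $\log\mathsf f'$ and $\log\mathsf f''$ is a multiple of $\log(2-y)$ plus a smooth function. Moreover, $d/ds$ is a smooth multiple of $(2-y)\,d/dy$. So on $1\le y<2$ the quantities $\dot{\mathsf f},\tau,\dot\tau,\dot\omega,\ddot\omega$ and $\dot\phi/\phi$ are bounded by a universal constant. In particular, a sufficiently large multiple of $f$ is a self-concordant barrier.

The ground state is radial. Multiplying it by $\phi^{(n-1)/2}$ and normalizing gives a function $w$ with $-\frac12\ddot w+Uw=\lambda_0w$, where $w^2ds$ is the law of $s$ under $\mu$. With $N^2=(n-1)(n-3)$,
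$$U=\gamma^2\mathsf f+\frac{N^2}{8\phi^2}+Q,\qquad Q=\frac{N^2}8\tau^2+\frac{n-1}4\dot\omega\tau+\frac\xi2\mathrm{Scal}+a|T|^2+bL\Lambda. \tag{5.2}$$
For $n\ge4$ we have $\lambda_0=\int(\frac12\dot w^2+Uw^2)\,ds$. Testing with a sine gives $\lambda_0\le\max_IU+\pi^2/(2|I|^2)$ for every compact interval $I\subset(0,\infty)$.

**Lemma 5.2 (Double wells).** *Suppose that $U\ge\lambda_0+h$ on $[s_0-\ell,s_0+\ell]$ for all $\gamma\in[\gamma_-,\gamma_+]$, where $\ell\sqrt h\ge3$. Suppose also that $\mu(s<s_0)$ is at most $1/2$ at $\gamma_-$ and at least $1/2$ at $\gamma_+$. Then the gap is at most $8\ell^{-2}e^{-\ell\sqrt h}$ for some $\gamma_*\in[\gamma_-,\gamma_+]$.*

*Proof.* By continuity, choose $\gamma_*$ with $\mu(s<s_0)=1/2$. On $[0,\ell]$, the function $z(t)=w(s_0+t)^2+w(s_0-t)^2$ satisfies $\ddot z\ge4hz$ and $\dot z(0)=0$. Hence $z(t+\ell/2)\ge z(t)\cosh(\ell\sqrt h)$ for $t\le\ell/2$. It follows that
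$$m:=\mu(|s-s_0|\le\ell/2)\le1/\cosh(\ell\sqrt h).$$
In (2.4), let $\zeta$ be $2(s-s_0)/\ell$ truncated to $[-1,1]$. Then $\mathbb E\dot\zeta^2=4m/\ell^2$ and $\operatorname{Var}\zeta\ge1-m-m^2\ge1/2$. ∎

### 5.2 Oscillating perturbations

For radial functions with bounded $\|T\|$, the term $|T|^2$ is only $O(n)$. To detect the coefficient $a$ we use a nonradial perturbation.

**Lemma 5.3.** *There is a periodic function $Y$ on $\mathbb R^n$ with $\|D^3Y\|\le1$ such that $|D^3Y|^2$ and $|\operatorname{tr}D^3Y|^2$ have the same mean $m_n$, where $cn^2/\log n\le m_n\le n^2$.*

*Proof.* Let $Y_0=2^{-n/2}\sum_k\epsilon_k\sin(k\cdot x)$, where the sum runs over $k\in\{\pm1\}^n$ with $k_1=1$ and the $\epsilon_k$ are independent random signs. By Parseval's identity, both means equal $n^3/4$.

For fixed $x$ and unit $v$, the value $D^3Y_0(x)[v,v,v]$ is a sum of random signs with variance at most $2^{-n}\sum_k(k\cdot v)^6\le15$. It has degree one in each $x_j$. By Bernstein's inequality, restricting $x$ to a grid of mesh $1/n$ loses at most a factor $2$ in the supremum. Restricting $v$ to a $1/6$-net loses at most another factor $2$.

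There are at most $(Cn)^n$ pairs $(x,v)$ in these sets. Hoeffding's inequality therefore gives signs with $\|D^3Y_0\|\le C\sqrt{n\log n}$ everywhere. Let $Y$ be $Y_0$ divided by this bound. The upper bound on $m_n$ follows from $|D^3Y|^2\le n^2\|D^3Y\|^2$. ∎

**Lemma 5.4.** *Let $f$ have profile $0$, and let $\zeta\in C_c^\infty(\{|x|<1\})$ satisfy $|\zeta|\le1$. Put $f_\epsilon=f+\epsilon^3\zeta(x)Y(x/\epsilon)$. For small $\epsilon$, the third derivative and the gradient of $f_\epsilon$ are universally bounded in its own metric. As $\epsilon\to0$, the eigenvalues of $\mathcal H_{\xi,a,0}(f_\epsilon,\gamma)$ converge to those of $\mathcal H_{\xi,a,0}(f,\gamma)+am_n\zeta^2$.*

*Proof.* The functions $f_\epsilon$ converge to $f$ uniformly, together with two derivatives. On the support of $\zeta$,
$$D^3f_\epsilon=\zeta\,(D^3Y)(x/\epsilon)+O(\epsilon).$$
This gives the first claim. It also shows that, on this support, $|T|^2$ and $|\operatorname{tr}T|^2$ stay bounded and converge weak-$*$ to $m_n\zeta^2$. So $\mathrm{Scal}$ converges weak-$*$ to $0$ there.

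By Rellich's theorem, the squares of an $H^1$-bounded family of functions form a precompact set in $L^1$ on this support. The quadratic forms therefore converge uniformly on sets of bounded energy, and min-max gives the second claim. ∎

### 5.3 Proof of Theorem 5.1, part 1

Let $\rho$ satisfy $\rho^2\le1/\log n$, and let $\ell=c_1\rho^3$. We choose a large constant $K$, then a small constant $c_1$, and then require $n$ and $n\rho^4$ to be large.

Fix two bump functions with values in $[0,1]$. The first, $\chi_1$, is supported in $[1/2,2]$ and equals $1$ on $[3/4,3/2]$. The second, $\chi_2$, is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.

**The bump.** We arrange that $|Q|\le Cn^2/\rho$ everywhere, and that on $|s-\rho|\le3\ell$
$$Q=Q_1+Q_2+O(n/\rho+1/\ell). \tag{5.3}$$
Here $|\ddot Q_1|\le Cn^2/\rho^4$. The function $Q_2$ vanishes for $|s-\rho|\ge2\ell$ and is at least $cn^2\ell/\rho$ for $|s-\rho|\le\ell$.

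*Case $(\xi,b)\ne(1/4,0)$.* Let $\Theta(\omega)=\frac{1-4\xi}8\sinh^2\omega+b\sinh2\omega$. On $[\rho/2,2\rho]$, the derivative $\Theta'$ has constant sign and modulus at least $c\rho$. With that sign, take the profile
$$\omega(s)=\rho\,\chi_1(s/\rho)\pm\ell\,\chi_2\big((s-\rho)/\ell\big).$$
Then $|\dot\omega|,|\tau|\le C$, $|\dot\tau|\le C/\rho$ and $|\ddot\omega|\le C/\ell$. On the support of the profile, (5.2) becomes
$$Q=n^2\Theta(\omega)/\phi^2+O(n/\rho+1/\ell).$$
So we may take $Q_1=n^2\Theta(\rho)/\phi^2$ and $Q_2=n^2(\Theta(\omega)-\Theta(\rho))/\phi^2$.

*Case $(\xi,b)=(1/4,0)$ and $a\ne0$.* Take profile $0$, and add to $Q$ the potential $am_n\zeta^2$ of Lemma 5.4, where
$$\zeta=\chi_1(s/\rho)\sqrt{\tfrac13\big(2+\operatorname{sign}(a)\,\chi_2((s-\rho)/\ell)\big)} .$$
Then $Q_1=2am_n/3$ is constant, and $Q_2=|a|m_n\chi_2/3$. The lower bound on $Q_2$ holds because $m_n\ge cn^2\rho^2$.

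**The mass crosses the bump.** Let $\gamma_-=n/(K\rho^2)$ and $\gamma_+=Kn/\rho^2$. For $s\le1/2$ we have $\phi\asymp s$ and $\mathsf f\asymp s^2$. For $\gamma\in[\gamma_-,\gamma_+]$, testing on the interval $[\sqrt{n/\gamma},2\sqrt{n/\gamma}]$ gives $\lambda_0\le C(n\gamma+n^2/\rho)$. Hence
$$\mathbb E_\mu\Big[\gamma^2\mathsf f+\frac{N^2}{8\phi^2}\Big]\le C(n\gamma+n^2/\rho).$$
By Markov's inequality, $\mu(s\ge\rho)\le C/K$ at $\gamma_+$, and $\mu(s\le\rho)\le C(1/K+\rho)$ at $\gamma_-$. Fix $K$ so that both are below $1/2$.

**The bump separates two wells.** On $|s-\rho|\le3\ell$, the function $U_1=\gamma^2\mathsf f+N^2/(8\phi^2)+Q_1$ satisfies $|\ddot U_1|\le C_Kn^2/\rho^4$. So it is within $C_Kn^2\ell^2/\rho^4$ of an affine function. On one of the two intervals $\rho\pm[2\ell,3\ell]$, we therefore have
$$U_1\le\min_{|s-\rho|\le\ell}U_1+C_Kn^2\ell^2/\rho^4 .$$
Testing on that interval and using (5.3), we obtain for $|s-\rho|\le\ell$
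$$U-\lambda_0\ge\frac{cn^2\ell}\rho-\frac{C_Kn^2\ell^2}{\rho^4}-C\Big(\frac1{\ell^2}+\frac n\rho\Big).$$
Fix $c_1$ so small that the second term is at most half the first. For large $n\rho^4$, the right side is then at least $h=c'n^2\rho^2$.

Now $\ell\sqrt h\ge cn\rho^4$ and $\ell^{-2}\le C\gamma_-/(n\rho^4)$. Lemma 5.2 gives $\gamma_*\in[\gamma_-,\gamma_+]$ at which the gap is at most $\frac12\gamma_*e^{-cn\rho^4}$. In the second case we now pass to $f_\epsilon$, with $\epsilon$ so small that the gap at most doubles.

**Rescaling.** There is a constant $t_0$ such that $tf$ is a self-concordant barrier for all $t\ge t_0$ and all the functions just constructed. Given $\gamma$, set
$$\rho^2=\min\Big\{\frac1{\log n},\frac n{Kt_0\gamma}\Big\}.$$
The hypotheses of the theorem make $n\rho^4$ large. Also $t=\gamma_*/\gamma\ge t_0$. By (2.3), the barrier $tf$ has gap at most $\gamma e^{-cn\rho^4}$ at parameter $\gamma$. ∎

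### 5.4 Proof of Theorem 5.1, part 2

For $\mathcal H^P$ the leading terms in (5.2) cancel, leaving $Q=-\frac{n-1}8\tau^2$.

Fix a profile supported in $(0,1/2)$ with $|\omega|\le1$, such that $\omega(s_0)=0$ and $\dot\omega(s_0)=17$ at $s_0=1/4$. Write $\gamma=\alpha N$. Then
$$U=N^2u_\alpha+O(n),\qquad u_\alpha=\alpha^2\mathsf f+\frac1{8\phi^2}.$$
By (5.1),
$$\dot u_\alpha=\phi e^{-\omega}(\alpha^2-\Gamma),\qquad\Gamma=\frac{1+e^{2\omega}}{8\phi^4}.$$
At $s_0$ we have $\dot\Gamma/\Gamma=17-4/\phi>0$, since $\phi\ge s$. So either $\dot u_\alpha(s_0)\ne0$ or $\ddot u_\alpha(s_0)<0$. In both cases $u_\alpha(s_0)>\min u_\alpha$, for every $\alpha>0$.

Testing on short intervals shows that $\lambda_0/N^2\to\min u_\alpha$ as $n\to\infty$, locally uniformly in $\alpha$. Thus $\mu$ concentrates near the minimizers of $u_\alpha$. These all lie to the right of $s_0$ for some small $\alpha_-$, and all lie to the left of $s_0$ for some large $\alpha_+$.

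By compactness of $[\alpha_-,\alpha_+]$, Lemma 5.2 applies with $\ell$ constant and $h=cn^2$. It gives a gap of at most $Ce^{-cn}$ at some $\gamma_*\ge\alpha_-N$. Rescaling by (2.3), as before, finishes the proof. ∎

## 6 A quantum path-following method

Let $f$ be a self-concordant barrier with parameter $\vartheta$, and let $\mathbf c\ne0$ be an objective vector. Let $x_\eta$ minimize $f+\eta\,\mathbf c^Tx$, and let $\psi_\eta>0$ be the normalized ground state of
$$\mathcal H^P(\eta)=-\tfrac12L+\tfrac18\mathrm{Scal}+\gamma^2(f+\eta\,\mathbf c^Tx).$$
The overlap bounds in [GANW25] rely on Gaussian approximations. We derive ours from the gap instead.

**Theorem 6.1.** *If $\gamma\ge Cn\log n$, then for all $\eta,\eta'>0$,*
$$\|\psi_\eta-\psi_{\eta'}\|\le6\sqrt{\gamma\vartheta}\,|\log(\eta'/\eta)| .$$
*With probability at least $1-Cn/\gamma$, measuring $\psi_\eta$ returns a point $x\in M$ with $\mathbf c^Tx\le\inf_M\mathbf c^Tx+2\vartheta/\eta$.*

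*Proof.* Shift $V=f+\eta\,\mathbf c^Tx$ so that its minimum is $0$. Theorem 4.1 gives a gap of at least $\gamma/2$, and Lemma 4.2 gives $\lambda_0\le Cn\gamma$. By (4.1), we have $V\ge1/16$ outside $\mathcal D=\{\|x-x_\eta\|_{x_\eta}\le1/2\}$.

Let $q=|d(\mathbf c^Tx)|$. This function is bounded, because $M$ is bounded and contains all Dikin ellipsoids. The Riemannian Hessian of $\mathbf c^Tx$ is $-\frac12T[\cdot,\cdot,\nabla(\mathbf c^Tx)]$, so $|dq|\le q$. At $x_\eta$ we have $\eta q=|df|\le\sqrt\vartheta$. By (2.1), $q\le2\sqrt\vartheta/\eta$ on $\mathcal D$.

Apply the first identity in (2.4) with $\zeta=1$ or $\zeta=q$, and drop the kinetic energy. In both cases we get $\gamma^2\,\mathbb E_\mu[V\zeta^2]\le Cn\gamma\,\mathbb E_\mu\zeta^2$, and hence
$$\mathbb E_\mu\big[\zeta^2\,\mathbf 1_{M\setminus\mathcal D}\big]\le(Cn/\gamma)\,\mathbb E_\mu\zeta^2 .$$
For $\zeta=1$ this proves the second claim. Indeed, $\mathbf c^Tx_\eta$ is within $\vartheta/\eta$ of the optimum [Ren01], and $\mathbf c^T(x-x_\eta)\le\sqrt\vartheta/(2\eta)$ on $\mathcal D$. For $\zeta=q$ it gives $\mathbb E_\mu q^2\le8\vartheta/\eta^2$.

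The function $\mathbf c^Tx$ is bounded, so first-order perturbation theory applies [Kat95]. Together with the second identity in (2.4), it yields
$$\|\partial_\eta\psi_\eta\|^2\le\frac{\gamma^4\operatorname{Var}_\mu(\mathbf c^Tx)}{\operatorname{gap}^2}\le\frac{\gamma^4\,\mathbb E_\mu q^2}{2\operatorname{gap}^3}\le\frac{32\gamma\vartheta}{\eta^2}.$$
Integrating in $\eta$ proves the first claim. ∎

Multiplying $\eta$ by $1+1/(6\sqrt{\gamma\vartheta})$ therefore keeps the overlap of consecutive ground states at least $1/2$. With $\gamma=Cn\log n$, we pass from $\eta=1$ to $\eta=2\vartheta/\varepsilon$ in
$$O\big(\sqrt{\vartheta\,n\log n}\,\log(\vartheta/\varepsilon)\big)$$
steps. A uniform gap and these overlaps are the spectral inputs to the annealing procedure of [WA08] and [GANW25, Sec. 5]. That procedure also assumes an initial state, estimates of the ground state energy, and controlled Hamiltonian simulation.

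## A Proof of Lemma 3.3

Constants in this appendix may depend on everything except $\tau$.

The quadratic forms of $(f_\tau,V_\tau)$ have a common domain and depend smoothly on $\tau$, and $\lambda_0$ is simple. Hence $\lambda_0$ and the ground state $\psi$ depend continuously on $\tau$ [Kat95]. By elliptic regularity, $\psi$ is continuous in $\tau$ in $C^\infty_{\mathrm{loc}}$.

Put $\sigma=\gamma\varpi$. Outside $\mathcal B$, the function $\psi$ solves the eigenvalue equation of a harmonic oscillator of frequency $\sigma$. A shift of that oscillator therefore maps $\psi$ into $C_c^\infty$. So every power of the oscillator maps $\psi$ into $L^2$, and $\psi$ is a Schwartz function.

Write $\psi=e^{-\sigma|x|^2/2}\varphi$ and $\mathcal L=-\frac12\Delta+\sigma\,x\cdot D$, with $\Delta$ the Euclidean Laplacian. Outside $\mathcal B$ we have $\mathcal L\varphi=\sigma k\varphi$, for a real number $k$ that is continuous in $\tau$. Differentiating, we get
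$$\mathcal L\,\partial^\alpha\varphi=\sigma(k-|\alpha|)\,\partial^\alpha\varphi$$
for every multi-index $\alpha$. For any real $j$,
$$(\mathcal L-\sigma j)\big(|x|^j\mp|x|^{j-1}\big)=\pm\sigma|x|^{j-1}+O(|x|^{j-2}).$$
For large $|x|$, these two functions are thus a positive supersolution and a positive subsolution.

Multiply all these functions by $e^{-\sigma|x|^2/2}$. They then tend to zero at infinity and satisfy Schrödinger inequalities whose potential is positive outside a fixed large ball. The maximum principle on the exterior of that ball gives
$$\varphi\ge c|x|^k,\qquad|\partial^\alpha\varphi|\le C_\alpha|x|^{k-|\alpha|},$$
uniformly in $\tau$. Hence $|\partial^\alpha\log\varphi|\le C_\alpha|x|^{-|\alpha|}$ for $|\alpha|\ge1$.

Since $F=\sigma|x|^2-2\log\varphi$ up to a constant, this proves the derivative bounds. It also shows that $B_\tau\to2\sigma I$ at infinity, uniformly in $\tau$. Combined with continuity on compact sets, this gives continuity in the supremum norm. ∎
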